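# Sharp Limits of Higher-Order Clustering under the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order spectral clustering replaces the adjacency matrix of a network by the matrix $A_T$ that counts the triangles on each edge. We determine how much this step loses under the two-block stochastic block model with average degree $n^{1/3+\delta}\le d\le n^{1/2+o(1)}$. Let $\lambda=d^2/n$, and let $s$ be the signal-to-noise ratio, normalized so that the recovery threshold for the full graph is $s=1$. We prove that no estimator based on $A_T$ beats random guessing when $(1-e^{-\lambda})s\le1$. More generally, $A_T$ carries the same limiting mutual information as a random fraction $1-e^{-\lambda}$ of the edges. Spectral clustering of the support of $A_T$ attains the threshold. The eigenvectors of $A_T$ itself need the stronger condition $\lambda s/(1+\lambda)>1$. We also show that, for an Erdős–Rényi graph with edge probability $p=d/n$, the norm of $A_T-E[A_T]$ is asymptotic to $(2+4\lambda)(1+3\lambda)^{-1/2}\sqrt{n^2p^3}$. This determines how far a concentration bound of Paul, Milenkovic and Chen can be improved in this range.

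## 1 Introduction

Many community detection methods work with small subgraphs, or motifs, in place of edges. The best known form the motif adjacency matrix, whose $(i,j)$ entry counts the triangles containing $i$ and $j$, and then cluster this matrix (Benson et al. 2016; Tsourakakis et al. 2017). Its entries are dependent even when the edges are independent, so the usual theory of spectral clustering does not apply.

Paul, Milenkovic and Chen (2018), henceforth PMC, gave guarantees for this method under the stochastic block model (SBM) and under a model with superimposed triangles. For independent edges of probability at most $p$, their Theorem 2 bounds $\|A_T-E[A_T]\|$ by a multiple of $\max\{n^3p^5,np\log^2n\}^{1/2}$. They observed that independent entries would give $(n^2p^3)^{1/2}$, and left open whether their bound can be improved. Their Theorem 10 converts it into a misclustering bound. Their comparison of triangles with edges rests on upper bounds alone. (Numbering refers to the arXiv version.)

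Sharp limits are known for other kinds of observation. For the full graph, the threshold predicted by Decelle et al. (2011) was established by Mossel et al. (2015, 2018) and Massoulié (2014). Deshpande et al. (2017) found the mutual information for growing degrees. Thresholds for hypergraph block models are studied by Stephan and Zhu (2022), Gu and Polyanskiy (2023) and Fernandez et al. (2026). Gaudio and Joshi (2023) and Bresler et al. (2024) ask what is lost when a hypergraph is projected to a graph. In these hypergraph models the hyperedges are independent given the labels, which is not true of the triangles of an SBM. Van der Poel et al. (2026) analyze spectral recovery of a planted triangle-dense subgraph, a different problem. We know of no earlier sharp weak recovery threshold for estimators based on $A_T$, and no earlier asymptotic formula for its centered norm.

We make two contributions. The first is a lower bound for every estimator that sees only $A_T$, together with the limiting mutual information. The likelihood of $A_T$ is a sum over all ways of adding edges without creating a triangle. We never evaluate this sum, and instead use an exact identity for its derivative and an entropy inequality. The second is an exact spectral analysis of $A_T$ and of its entrywise transforms. It shows that the lower bound is attained in polynomial time, and that the usual weighting by triangle counts is strictly suboptimal when $d\asymp\sqrt n$.

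Several tools are borrowed. We use the sequential coupling of Marton (1986), a covariance identity of the type used by Chatterjee (2008), the interpolation of Carmona and Hu (2006), the resolvent method of Khorunzhy et al. (1996), and the matrix Efron–Stein inequality of Paulin et al. (2016). Our spectral transition is of the kind found by Baik et al. (2005); see also Benaych-Georges and Nadakuditi (2011). For independent noise, Perry et al. (2018) showed that an entrywise transform can improve such a transition.

Section 2 defines the model, Section 3 states and discusses the results, and Section 4 lists open questions. Appendix A proves the theorems and Appendix B proves the lemmas.

## 2 Block models and motif adjacency matrices

Let $n$ be even. Let $\sigma$ have the uniform law $\pi$ on *balanced* vectors, meaning vectors in $\{\pm1\}^n$ with sum zero. For a pair $e=ij$ write $\sigma_e=\sigma_i\sigma_j$. Given $\sigma$, the edge indicators $A_e$ are independent with
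$$P_\sigma(A_e=1)=p(1+\epsilon\sigma_e),\qquad 0\le\epsilon<1 .$$
This is the balanced SBM with probabilities $a/n$ and $b/n$, where $d=np=(a+b)/2$ and $\epsilon=(a-b)/(a+b)$. The case $\epsilon=0$ is the Erdős–Rényi law $Q=G(n,p)$. The misclustering rate of $\hat\sigma\in\{\pm1\}^n$ is
$$R=\tfrac12\big(1-|q(\hat\sigma,\sigma)|\big),\qquad q(\tau,\sigma)=\langle\tau,\sigma\rangle/n .$$

Let $N_e$ be the number of common neighbors of the endpoints of $e$, and let $C_e=1(N_e\ge1)$. Neither depends on $A_e$. The triangle motif adjacency matrix and its support are
$$(A_T)_e=A_eN_e,\qquad K_e=A_eC_e ,$$
both with zero diagonal. In this model PMC also write $A_{E^3}$ for $A_T$. The graph $K$ has the same triangles as $A$. Hence $A_T$, $K$ and the list of all triangles determine one another.

The relevant parameters are
$$s=d\epsilon^2=\frac{(a-b)^2}{2(a+b)},\quad \lambda=np^2,\quad \kappa=1-e^{-\lambda},\quad \Lambda=\kappa s,\quad \Delta=n^2p^3=d\lambda .$$
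Asymptotically, $\kappa$ is the fraction of edges that lie in a triangle. Throughout, we assume that for some fixed $\delta>0$,
$$n^{1/3+\delta}\le d\le n^{1/2+o(1)}. \tag{2.1}$$
This is nearly the whole range of interest. If $d\ll n^{1/3}$, most vertices lie in no triangle. If $\lambda\ge4\log n$ and $\epsilon\le1/2$, then $K=A$ with high probability and nothing is lost.

A *weight function* is a function $f$ on the nonnegative integers with $f(0)=0$, $f(1)=1$ and $0\le f(x+1)-f(x)\le1$. It defines the matrix
$$M_e=f\big((A_T)_e\big)=A_ef(N_e).$$
The choice $f(x)=x$ gives $A_T$, and $f(x)=1(x\ge1)$ gives $K$. We put $f_k=E[f(N^*)^k]$, where $N^*$ is Poisson with mean $\lambda$.

## 3 Analysis of higher-order clustering

### 3.1 A lower bound for all methods based on $A_T$

Our main result places no restriction on running time. The estimator may be randomized and may know the parameters.

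**Theorem 1.** *Suppose that $\Lambda$ is bounded. Every estimator based on $A_T$ satisfies*
$$E[R]\ge\tfrac12-(\Lambda-1)_+^{1/4}-o(1).$$
*In particular, if $\limsup\,(1-e^{-\lambda})s\le1$, then $R\to1/2$ in probability.*

The factor $\kappa$ also governs the information available above the threshold. Let $g$ be standard normal. For $x>0$, let $\gamma$ be the largest nonnegative solution of $\gamma=xE\tanh(\gamma+\sqrt\gamma g)$, and put
$$\mathcal I(x)=\frac{(x-\gamma)^2}{4x}+\gamma-E\log\cosh(\gamma+\sqrt\gamma g).$$

**Theorem 2.** *If $\Lambda\to\Lambda_*\in(0,\infty)$, then $I(\sigma;A_T)/n\to\mathcal I(\Lambda_*)$.*

Deshpande et al. (2017) showed that $\mathcal I(x)$ is the limiting mutual information of an SBM with signal-to-noise ratio $x$ and growing degree. Keeping each edge of $A$ independently with probability $\kappa$ gives an SBM with ratio $\kappa s$. So the edges that lie in triangles are worth as much as the same number of edges chosen at random.

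### 3.2 Sharp concentration of $A_T$

**Theorem 3.** *Under $G(n,p)$,*
$$\|A_T-E[A_T]\|=(1+o_P(1))\,\frac{2+4\lambda}{\sqrt{1+3\lambda}}\,\sqrt{n^2p^3}.$$

The order of PMC's bound is therefore optimal when $\lambda\gtrsim\log n$, and the constant in front of $\sqrt{n^3p^5}$ is then $4/\sqrt3$. Their bound is not of optimal order when $\lambda=o(\log n)$. The rate suggested by independent entries is correct if and only if $\lambda=O(1)$.

A Wigner matrix with the same entry variance would have norm about $2\sqrt{(1+\lambda)n^2p^3}$. The true norm is larger for every fixed $\lambda>0$, because fluctuations of the row sums create two outlying eigenvalues. The main step of the proof is to show that there are no others.

### 3.3 Higher-order spectral clustering

**Theorem 4.** *Let $f$ be a weight function and suppose that $sf_1^2/f_2\to\theta^2$, where $0\le\theta<\infty$.*

*(a) If $\theta\le1$, the maximum of $\langle x,\sigma\rangle^2/n$ over all unit eigenvectors $x$ of $M$ tends to $0$ in probability.*

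*(b) If $\theta>1$, and $x$ is a unit eigenvector for the eigenvalue of $M$ with second largest absolute value, then $\langle x,\sigma\rangle^2/n\to1-\theta^{-2}$ in probability.*

For $A_T$ we have $f_1^2/f_2=\lambda/(1+\lambda)$, and for $K$ we have $f_1^2/f_2=\kappa$. The second choice shows that the threshold in Theorem 1 is sharp.

**Corollary 1.** *If $\Lambda\to\Lambda_*\in(1,\infty)$, a polynomial-time algorithm with input $A_T$ achieves $R\le\frac12-\frac18(1-1/\Lambda_*)+o_P(1)$.*

### 3.4 Remarks

Table 1 lists the critical values of $s$. For fixed $\lambda$ and $1/\kappa<s\le1+1/\lambda$, every eigenvector of $A_T$ is asymptotically orthogonal to $\sigma$. Replacing the positive entries of $A_T$ by ones makes its second eigenvector informative.

*Table 1: Critical signal-to-noise ratios, evaluated from the formulas.*

| Method | Critical $s$ | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ |
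|---|---|---|---|---|---|
| Best use of $A$ | $1$ | 1 | 1 | 1 | 1 |
| Best use of $A_T$ | $1/(1-e^{-\lambda})$ | 2.54 | 1.58 | 1.16 | 1.01 |
| Eigenvectors of $A_T$ | $1+1/\lambda$ | 3 | 2 | 1.5 | 1.2 |

Section 3.5 of PMC concludes from their display (3.10) that the guarantee for triangles matches the guarantee for edges once the degree exceeds $n^{2/5}$ by a polynomial factor. Theorem 1 shows that the crossover cannot occur below $n^{1/2}$.

For example, take $d=n^{0.45}$ and $s=n^{0.1}$. Then $\Lambda\le1$, so every method based on $A_T$ has $R\to1/2$. Ordinary spectral clustering has $R=O(n^{-0.1})$ (Lei and Rinaldo 2015), and (3.10) would give the same rate for triangles. The discrepancy arises because (3.10) has $\log^3n$ where their Theorem 2 has $np\log^2n$. Their Theorem 10 is consistent with our results.

## 4 Conclusion and future directions

Under the two-block SBM, passing to the triangle motif adjacency matrix multiplies the signal-to-noise ratio by $1-e^{-d^2/n}$. Taking eigenvectors of the raw counts lowers this factor to $d^2/(n+d^2)$. Our results do not cover superimposed triangles, a growing number of blocks, or degrees $n^{1/3+o(1)}$. It would also be interesting to know for which other motifs the retained fraction of the signal equals the fraction of edges that the motif covers.

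## Appendix A

We use the stochastic domination notation of Erdős et al. (2013). We write $\xi\prec b$, or $\xi=O_\prec(b)$, if for all $c,r>0$ we have $P(|\xi|>n^cb)\le n^{-r}$ for large $n$, uniformly in all indices. Matrices are measured in operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. For deterministic quantities, $\xi\prec b$ means $|\xi|\le n^{o(1)}b$. Such bounds pass to moments when $|\xi|\le n^C$ and $b\ge n^{-C}$ is deterministic. Under the hypotheses of each theorem,
$$\Delta\ge n^{3\delta},\quad \lambda\prec1,\quad \frac{\lambda}{1+\lambda}\le\kappa\le f_1\le f_2\le\lambda+\lambda^2,\quad \epsilon^2\Delta\prec1 .$$
We assume these relations in all lemmas.

The Donsker–Varadhan (DV) inequality is $E_\mu\phi\le \mathrm{KL}(\mu\|\nu)+\log E_\nu e^\phi$.

Fix an order on the pairs, and put $\partial_eF(A)=F(A\cup e)-F(A\setminus e)$. Under $Q$ we have the martingale decomposition $F-E_QF=\sum_e(A_e-p)E_Q[\partial_eF\mid A_{<e}]$. It gives
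$$\mathrm{Cov}_Q(F,F')=p(1-p)\sum_eE_Q\big[E_Q[\partial_eF\mid A_{<e}]\,\partial_eF'\big]. \tag{A.1}$$

### Lemmas for the lower bound

For balanced $\sigma$ and $\tau$, define
$$F_\sigma=\epsilon\sum_e\sigma_eK_e,\qquad U_\sigma=\epsilon p\sum_e\sigma_eC_e,\qquad V_{\sigma\tau}=p(1-p)\sum_eE_Q[\partial_eF_\sigma\mid A_{<e}]\,\partial_eF_\tau .$$
In Lemmas 1(b), 2 and 3 we assume that $\Lambda$ is bounded. All error terms are uniform in $\sigma$, $\tau$ and the law $\mu$.

**Lemma 1.** *(a) $E_\sigma f(N_e)^k=f_k+O_\prec(1/d)$ for $k=1,2$. This includes the case $\epsilon=0$.*

*(b) $E_\sigma U_\sigma=o(n)$, $E_\sigma F_\sigma=n\Lambda/2+o(n)$, $E_QF_\sigma\le0$, and $\mathrm{Cov}_Q(F_\sigma,F_\tau)=n\Lambda\, q(\sigma,\tau)^2/2+o(n)$.*

Call a graph *tame* if its degrees are at most $8d$ and $\max_eN_e\le L:=(1+\lambda)\log^2n$. By Chernoff's bound, $G(n,4p)$ is tame with probability $1-n^{-\omega(1)}$. Call a law tame if it gives mass at least $1-n^{-20}$ to tame graphs.

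**Lemma 2.** *Let $\mu$ be a tame law and let $h=\mathrm{KL}(\mu\|Q)$.*

*(a) $|E_\mu U_\sigma|\prec\Delta^{-1/4}(\lambda h+n)$.*

*(b) If $F=F_\sigma$ or $F=F_\sigma+F_\tau$, then $E_\mu F\le h+\frac12\mathrm{Var}_QF+o(h+n)$.*

*(c) $E_\mu V_{\sigma\tau}=\mathrm{Cov}_Q(F_\sigma,F_\tau)+o(h+n)$.*

Write $\bar P_\sigma$ and $\bar Q$ for the laws of $K$, and let $\bar P=\sum_\sigma\pi(\sigma)\bar P_\sigma$. The *lift* of a law $\nu$ of $K$ is obtained by drawing $K\sim\nu$ and then $A\sim Q(\cdot\mid K)$. Its divergence from $Q$ equals $\mathrm{KL}(\nu\|\bar Q)$.

**Lemma 3.** *(a) The lift of $\bar P_\sigma$ gives mass $1-n^{-\omega(1)}$ to tame graphs.*

*(b) $\mathrm{KL}(\bar P_\sigma\|\bar Q)=n\Lambda/4+o(n)$.*

Suppose that $K\sim\bar P$ and that we condition on any other random variable. By (a) and Markov's inequality, the lift of the conditional law of $K$ is tame except with probability $n^{-\omega(1)}$. The functions in Lemma 2 are polynomially bounded. We may therefore apply that lemma to these lifts and average.

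### Proof of Theorem 1

Let $\tau$ be a conditionally independent copy of $\sigma$ given $K$, and write $q=q(\sigma,\tau)$. The law $\mathbb P$ of $(\sigma,\tau,K)$ has mass function $\pi(\sigma)\pi(\tau)\bar P_\sigma(K)\bar P_\tau(K)/\bar P(K)$. By Lemma 3(b),
$$\mathrm{KL}(\mathbb P\|\pi\otimes\pi\otimes\bar Q)=2\,\mathrm{KL}(\bar P_\sigma\|\bar Q)-\mathrm{KL}(\bar P\|\bar Q)\le n\Lambda/2+o(n).$$
By the chain rule, the left side equals $I(\sigma;\tau)+E[h]$, where $h=\mathrm{KL}(\mathrm{Law}(K\mid\sigma,\tau)\|\bar Q)$. In particular, $E[h]=O(n)$.

The pairs $(\sigma,K)$ and $(\tau,K)$ have the same law. Lemmas 1(b) and 2(b) therefore give
$$n\Lambda+o(n)=E[F_\sigma+F_\tau]\le E[h]+\frac{n\Lambda}2(1+E[q^2])+o(n).$$
Combining the two displays,
$$I(\sigma;\tau)\le\frac{n\Lambda}2E[q^2]+o(n). \tag{A.2}$$

Under $\pi\otimes\pi$, a possible value $x$ of $q$ has probability
$$\binom{n/2}{n(1+x)/4}^2\Big/\binom n{n/2}\le(n+1)e^{-n\phi(x)},$$
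where $\phi(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)\ge\frac{x^2}2+\frac{x^4}{12}$. By DV, $I(\sigma;\tau)\ge nE\phi(q)-2\log(n+1)$. With (A.2), this gives
$$(E[q^2])^2\le E[q^4]\le6(\Lambda-1)_+E[q^2]+o(1).$$
Hence $E[q^2]\le6(\Lambda-1)_++o(1)$.

For any estimator $\hat\sigma$, the Cauchy–Schwarz inequality gives
$$E\langle\hat\sigma,\sigma\rangle^2=E\big\langle\hat\sigma\hat\sigma^T,E[\sigma\sigma^T\mid K]\big\rangle\le n\big(E\|E[\sigma\sigma^T\mid K]\|_F^2\big)^{1/2}=n^2(E[q^2])^{1/2}.$$
So $E[R]\ge\frac12-\frac12(E[q^2])^{1/4}$. The theorem follows because $6^{1/4}<2$. ∎

### Lemmas for the spectral results

Let $u=n^{-1/2}(1,\dots,1)^T$ and $w=\sigma/\sqrt n$. Write $M^0$ and $M^\sigma$ for the matrix $M$ under $Q$ and $P_\sigma$. By permutation symmetry, there are numbers $v$ and $\alpha$ such that
$$X=\frac{M^0-EM^0}{\sqrt v}\quad\text{satisfies}\quad \Sigma:=E[X^2]=(I-uu^T)+\alpha uu^T .$$

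**Lemma 4.** *(a) $v=(1+o(1))df_2$ and $\|X\|\prec1$. In particular, $\Delta\prec v\prec\Delta$ and $\alpha\prec1$.*

*(b) For each balanced $\sigma$ there is a coupling in which*
$$M^\sigma=(M^0-EM^0)+df_1(uu^T+\epsilon ww^T)+O_\prec(\Delta^{1/4}).$$

Let $H$ be the compression of $X$ to $u^\perp$. Functions of $H$ are computed on $u^\perp$ and extended by zero on $u$. Put $G(z)=(z-H)^{-1}$. Let $\nu_{sc}$ be the semicircle law on $[-2,2]$, and let $m(z)=\int(z-x)^{-1}d\nu_{sc}(x)$, so that $z=m+1/m$.

**Lemma 5.** *Let $\eta=\mathrm{Im}\,z\in[1/n,1]$.*

*(a) $\|G-mI\|_{\max}+|w^TGw-m|\prec\Delta^{-1/2}\eta^{-5}$ for each fixed balanced $\sigma$.*

*(b) For fixed $z$, $u^T(z-X)^{-1}u-(z-\alpha m)^{-1}\to0$ in probability.*

*(c) $\sup_\varphi\|\varphi(H)-I\int\varphi\,d\nu_{sc}\|_{\max}\prec\Delta^{-1/12}$, where $\varphi$ ranges over real 1-Lipschitz functions bounded by 1.*

**Lemma 6.** $\|H\|\le2+o_P(1)$.

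### Proof of Theorem 2

*Step 1: reduction to a free energy.* Put $\Psi=\log\sum_\tau\pi(\tau)e^{F_\tau(K)}$, where $K\sim\bar P$. Applying DV to the posterior law of $\sigma$ gives
$$I(\sigma;K)\ge EF_\sigma-E\Psi=n\Lambda/2-E\Psi+o(n).$$

For the reverse bound, given $K$, draw $\tau$ with probability $\pi(\tau)e^{F_\tau-\Psi}$. Let $h=\mathrm{KL}(\mathrm{Law}(K\mid\tau)\|\bar Q)$. By the chain rule,
$$E[h]\le\mathrm{KL}(\mathrm{Law}(\tau,K)\|\pi\otimes\bar Q)=\mathrm{KL}(\bar P\|\bar Q)+EF_\tau-E\Psi .$$
The right side is $O(n)$ by Lemma 3(b), convexity, and the bound $F_\tau-\Psi\le n\log2$. Lemma 2(b) gives $EF_\tau\le E[h]+n\Lambda/4+o(n)$. Hence $\mathrm{KL}(\bar P\|\bar Q)\ge E\Psi-n\Lambda/4-o(n)$. Since $I(\sigma;K)=\mathrm{KL}(\bar P_\sigma\|\bar Q)-\mathrm{KL}(\bar P\|\bar Q)$, we conclude that
$$I(\sigma;K)=n\Lambda/2-E\Psi+o(n). \tag{A.3}$$

*Step 2: interpolation.* Fix $\sigma$, and now let $A\sim Q$. Let $Z_\tau=\sqrt{\Lambda_*/n}\sum_eg_e\tau_e$, where the $g_e$ are independent standard normal variables. Define
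$$\psi(t)=E\log\sum_\tau\pi(\tau)\exp\Big\{\sqrt t\,(F_\tau-E_QF_\tau)+\sqrt{1-t}\,Z_\tau+\frac{n\Lambda_*}2q(\sigma,\tau)^2\Big\}.$$
We have $F_\tau=\frac\epsilon2\tau^TK\tau$ and $\tau\perp u$. So Lemma 4(b), with $f(x)=1(x\ge1)$, gives $E\Psi=\psi(1)+o(n)$.

Let $\tau,\tau'$ be independent samples from the Gibbs measure in $\psi(t)$. Differentiate $\psi$, applying (A.1) to the first term and Gaussian integration by parts to the second. Expanding $\partial_e$ of the Gibbs weights to first order gives
$$\psi'(t)=\tfrac12E\big[(V_{\tau\tau}-c_{\tau\tau})-(V_{\tau\tau'}-c_{\tau\tau'})\big]+O\big(n^2p\,\epsilon^3E_QN_e^3\big).$$
Here $c$ is the covariance function of $Z$, and the remainder uses $|\partial_eF_\tau|\le3\epsilon N_e$. Since $E_QN_e^3\prec\lambda$, the remainder is $O_\prec(n\epsilon)=o(n)$.

The conditional laws of $A$ given $(\tau,\tau')$ average to $Q$, so they are tame except with probability $n^{-\omega(1)}$. Their mean divergence from $Q$ is $I(A;\tau,\tau')\le2n\log2$. Also $c_{\tau\tau'}=n\Lambda_*q(\tau,\tau')^2/2+O(1)$. Lemmas 1(b) and 2(c) now give $\psi'(t)=o(n)$, uniformly in $t$.

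*Step 3: the Gaussian model.* Let $O_e=\sqrt{\Lambda_*/n}\,\sigma_e+g_e$. Writing out the Gaussian likelihood gives $I(\sigma;O)=n\Lambda_*/2-\psi(0)+O(1)$. By (A.3) and Step 2, $I(\sigma;K)=I(\sigma;O)+o(n)$.

Deshpande et al. (2017) prove that $I(\sigma;O)/n\to\mathcal I(\Lambda_*)$ when the labels are independent uniform signs. Such a vector acquires the law $\pi$ after we flip a uniformly chosen set of majority coordinates of the required size. This set has expected size $O(\sqrt n)$, and hence entropy $o(n)$. Given the set, the two Gaussian models differ only by sign changes. Conditioning on it changes each mutual information by at most its entropy, so the same limit holds under $\pi$. ∎

### Proof of Theorem 3

Take $f(x)=x$, so that $v\sim\Delta(1+\lambda)$. A row sum of $A_T$ is twice the number of triangles at the corresponding vertex, and $v\alpha$ is its variance. Thus
$$v\alpha=4\binom{n-1}2\big[p^3-p^6+2(n-3)(p^5-p^6)\big]\sim\Delta(2+4\lambda).$$
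So $\alpha=(2+4\lambda)/(1+\lambda)+o(1)$. Passing to subsequences, assume that $\alpha\to\alpha_*\in[2,4]$.

By Lemma 5(b), the spectral measure of $X$ at $u$ converges weakly, in probability, to the law $\nu$ with Stieltjes transform $(1/m-(\alpha_*-1)m)^{-1}$. The extreme points of its support are $\pm z_*$, where $z_*=\alpha_*/\sqrt{\alpha_*-1}$. Indeed, $\nu$ is the arcsine law if $\alpha_*=2$. Otherwise its only mass outside $[-2,2]$ consists of atoms at the two points where $m^2=1/(\alpha_*-1)$. Hence $\|X\|\ge z_*-o_P(1)$.

Fix $\zeta>0$. By Lemma 6, we may assume that $\|H\|\le2+\zeta/2$. Suppose that $Xx=zx$ with $\|x\|=1$ and $|z|\ge z_*+\zeta$. The component of $x$ in $u^\perp$ equals $(u^Tx)G(z)Xu$, so
$$(u^Tx)^2\ge\big(1+4\|Xu\|^2/\zeta^2\big)^{-1}.$$
Now $E\|Xu\|^2=\alpha$ is bounded, while the spectral mass at $u$ of the set $\{|z|\ge z_*+\zeta\}$ tends to zero in probability. So such an eigenvalue exists with probability $o(1)$. Therefore $\|X\|\to z_*$, and multiplying by $\sqrt v$ gives the result. ∎

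### Proof of Theorem 4 and Corollary 1

Condition on $\sigma$, and let $T=df_1/\sqrt v$. Then $1/T\prec\Delta^{-1/2}$ and $\epsilon T\to\theta$. By Lemma 4,
$$M^\sigma/\sqrt v=Tuu^T+X+\epsilon Tww^T+O_\prec(\Delta^{-1/4}).$$
The terms after the first are $O_\prec(1)$. So the leading eigenvector is within $O_\prec(1/T)$ of $\pm u$. Projecting it out leaves a matrix
$$B=H+\theta ww^T+o_P(1),$$
which has all the other eigenvalues and eigenvectors of $M^\sigma/\sqrt v$.

By the Sherman–Morrison formula and Lemma 5(a), $w^T(z-B)^{-1}w\to m/(1-\theta m)$ in probability. This identifies the limit of the spectral measure of $B$ at $w$.

If $\theta\le1$, the limit has no atoms. The largest atom of the spectral measure then tends to zero, which proves (a).

If $\theta>1$, the limit has an atom at $\theta+1/\theta>2$. Since $m'=m^2/(m^2-1)$, its mass is $1-\theta^{-2}$. By Lemma 6 and interlacing, all eigenvalues of $B$ except the largest have absolute value at most $2+o_P(1)$. The atom is therefore carried by the largest eigenvalue alone, which proves (b).

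For the corollary, take $M=K$ and $c=(1-1/\Lambda_*)^{1/2}$. With $x$ as in (b), put $z_i=\sqrt n\,x_i$. Draw independent signs $\hat\sigma_i$ with means $\frac c2z_i1(|z_i|\le2/c)$. Since $n^{-1}\sum_i|z_i|1(|z_i|>2/c)\le c/2$, we obtain $|q(\hat\sigma,\sigma)|\ge c^2/4-o_P(1)$. ∎

## Appendix B

### Proof of Lemma 1

(a) The variable $N_e$ is a sum of $n-2$ independent Bernoulli variables with means at most $4p^2$. Because $\sigma$ is balanced, $E_\sigma N_e=\lambda(1+\epsilon^2\sigma_e)+O(p^2)$. A Bernoulli variable and a Poisson variable with the same mean $r$ can be coupled at expected distance at most $r^2$. So there is a coupling with
$$E|N_e-N^*|=O(np^4+\lambda\epsilon^2+p^2)\prec1/d .$$
The claim follows because $f$ is 1-Lipschitz and $N_e,N^*\prec1$.

(b) Part (a) gives $E_\sigma C_e=\kappa+O_\prec(1/d)$. Also $\sum_e\sigma_e=-n/2$ and $E_\sigma F_\sigma=E_\sigma U_\sigma+\epsilon^2p\sum_eE_\sigma C_e$. The first three claims follow.

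Let $(W_e)$ be an array whose law is invariant under vertex permutations. Let $\gamma_k$ be the covariance of two entries whose pairs share $k$ vertices. Since $\sum_{j\ne i}\sigma_i\sigma_j=-1$ for all $i$,
$$\mathrm{Cov}\Big(\sum_e\sigma_eW_e,\sum_e\tau_eW_e\Big)=(\gamma_2-2\gamma_1+\gamma_0)\frac{n^2q(\sigma,\tau)^2-n}2+(\gamma_1-\gamma_0)n+\gamma_0\frac{n^2}4. \tag{B.1}$$
For $W=K$ under $Q$, we have $\gamma_2\sim p\kappa$ and $|\gamma_0|,|\gamma_1|\le p^2=o(p\kappa)$. This gives the last claim. ∎

### Proof of Lemma 2

*Step 1: a coupling.* Let the $\xi_e$ be independent and uniform on $[0,1]$. Define recursively
$$\hat p_e=\mu(A_e=1\mid A_{<e}),\qquad A_e=1(\xi_e\le\hat p_e),\qquad A'_e=1(\xi_e\le p).$$
Then $A\sim\mu$, $A'\sim Q$ and $h=\sum_eE\,\mathrm{kl}(\hat p_e,p)$, where kl is the binary divergence. For all real $y$, DV gives
$$(\hat p_e-p)y\le\mathrm{kl}(\hat p_e,p)+p(e^y-1-y). \tag{B.2}$$
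Call the pairs in $A\triangle A'$ *discrepancies*. Their expected number is $\sum_eE|\hat p_e-p|$. Taking $y=\pm\Delta^{-1/2}$ in (B.2), we get
$$E|A\triangle A'|\le\Delta^{1/2}(h+n/\lambda). \tag{B.3}$$

A *hybrid* is a graph that agrees with $A$ on an initial segment of the pairs and with $A'$ on the rest. Both $A$ and $A'$ are hybrids. Let $A^{[e]}$ be the hybrid whose initial segment consists of the pairs before $e$.

Let $\Omega$ be the event that $A$ and $A'$ are tame and that, for all $i\ne j$, at most $L$ vertices $l$ have the earlier of the pairs $il,jl$ in $A$ and the later in $A'$. If $A$ is tame, at most $16d$ vertices $l$ have the earlier pair in $A$. Each later pair belongs to $A'$ with probability $p$, conditionally on the past. The number of successes in the first $16d$ such trials is dominated by $\mathrm{Bin}(16d,p)$. Hence $P(\Omega^c)\le2n^{-20}$.

On $\Omega$, the graph $A\cup A'$ has degrees at most $16d$. Moreover, for each pair, at most $3L$ vertices are common neighbors of its endpoints in some hybrid.

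*Step 2: a general inequality.* Suppose that $|\partial_eF|=O(n)$ on all graphs, and that on $\Omega$ we have $|\partial_eF|=o(1)$ uniformly over hybrids. Put
$$y_e=E[\partial_eF(A^{[e]})\mid\xi_{<e}],\qquad y'_e=E[\partial_eF(A')\mid\xi_{<e}],$$
$$\mathcal E(F)=p\sum_eE\max_{B\text{ hybrid}}\big(\partial_eF(B)-\partial_eF(A')\big)^2 .$$
By telescoping, $F(A)-F(A')=\sum_e(A_e-A_e')\,\partial_eF(A^{[e]})$. The last factor does not depend on $\xi_e$, so
$$E_\mu F-E_QF=\sum_eE[(\hat p_e-p)y_e].$$
By Markov's inequality, $P(\Omega^c\mid\xi_{<e})\le n^{-5}$ except with probability $2n^{-15}$. Outside this exceptional event, $|y_e|=o(1)$. By (A.1), $p(1-p)\sum_eE[y_e'^2]=\mathrm{Var}_QF$. By Jensen's inequality, $p\sum_eE(y_e-y_e')^2\le\mathcal E(F)$. Applying (B.2) with $y=y_e$ therefore gives
$$E_\mu F\le E_QF+h+\big(\tfrac12+o(1)\big)\Big(\sqrt{\mathrm{Var}_QF}+\sqrt{\mathcal E(F)}\Big)^2+o(1). \tag{B.4}$$

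*Step 3: part (a).* Let $N^j_{il}$ count the common neighbors of $i$ and $l$ other than $j$. For $e=ij$,
$$\partial_e\sum_g\sigma_gC_g=\sum_{l\ne i,j}\Big[\sigma_{il}A_{jl}1(N_{il}^j=0)+\sigma_{jl}A_{il}1(N^i_{jl}=0)\Big].$$
On $\Omega$ this is $O(d)$ for every hybrid. The term $A_{jl}1(N^j_{il}=0)$ can differ between a hybrid and $A'$ only if $jl$ is a discrepancy, or if $A\cup A'$ has a path $i,k,l,j$ containing a discrepancy. So on $\Omega$, each discrepancy affects $O(n+d^2)$ triples $(i,j,l)$.

Take $F=\pm\Delta^{-1/4}d^{-1}\sum_g\sigma_gC_g$. By (B.3),
$$\mathcal E(F)\le Cp\,\Delta^{-1/2}d^{-1}(n+d^2)\,E|A\triangle A'|+o(1)\prec h+n/\lambda .$$
Also $|E_QF|=O(n/d)$, and (B.1) gives $\mathrm{Var}_QF=O(n^2/d^2)=O(n/\lambda)$. Applying (B.4) with both signs gives $|E_\mu F|\prec h+n/\lambda$. Part (a) follows, since $U_\sigma=\pm\epsilon\lambda\Delta^{1/4}F$.

*Step 4: parts (b) and (c).* For $e=ij$,
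$$\partial_eF_\sigma=\epsilon\sigma_eC_e+\epsilon\sum_{l}A_{il}A_{jl}\Big[\sigma_{il}1(N^j_{il}=0)+\sigma_{jl}1(N^i_{jl}=0)\Big].$$
Its absolute value is at most $3\epsilon N_e$, which on $\Omega$ is $O(\epsilon L)=o(1)$ for every hybrid.

Suppose that this derivative differs between a hybrid and $A'$. Then some edge of a path $i,l,j$ in $A\cup A'$ either is a discrepancy or shares a triangle of some hybrid with a discrepancy. On $\Omega$, each discrepancy gives $O(L)$ choices for this edge, and then $O(d)$ choices for $e$. For $F$ as in (b), it follows that
$$\mathcal E(F)\le Cp\,\epsilon^2L^3d\,E|A\triangle A'|+o(1)\prec\Delta^{-1/2}(h+n). \tag{B.5}$$
Since $E_QF\le0$ and $\mathrm{Var}_QF=O(n)$, inequality (B.4) proves (b).

For (c), use the inner product $\langle a,b\rangle=p(1-p)\sum_eE[a_eb_e]$, and define $y,y'$ from $F_\sigma$. Then
$$E_\mu V_{\sigma\tau}=\langle y,\partial F_\tau(A)\rangle,\qquad \mathrm{Cov}_Q(F_\sigma,F_\tau)=\langle y',\partial F_\tau(A')\rangle .$$
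The squared norms of $y'$ and $\partial F_\tau(A')$ are at most $9\epsilon^2pn^2E_QN_e^2\prec n$. Those of $y-y'$ and $\partial F_\tau(A)-\partial F_\tau(A')$ are bounded by (B.5). By Cauchy–Schwarz, the two inner products differ by $O_\prec(\Delta^{-1/4}(h+n))$. ∎

### Proof of Lemma 3

Fix $\sigma$. For $t\in[0,1]$, let $P_t$ be the law with independent edges of probabilities $p_e=p(1+t\epsilon\sigma_e)$. Let $\bar P_t$ be the corresponding law of $K$. Define $\mu_t$ by drawing $K\sim\bar P_1$ and then $A\sim P_t(\cdot\mid K)$.

(a) Given $K$, the graph $A\setminus K$ has a product law conditioned on the event that none of its edges lies in a triangle of $A$. This event is decreasing. By Harris's inequality, $A\setminus K$ is conditionally dominated by $G(n,2p)$. The graph $K$ is also dominated by $G(n,2p)$. So $\mu_t$ is dominated by $G(n,4p)$ for every $t$. The case $t=0$ proves (a).

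(b) Differentiating $\bar P_t(K)$ gives
$$\frac d{dt}\log\bar P_t(K)=\sum_e\frac{\epsilon p\sigma_e}{p_e(1-p_e)}E_t[A_e-p_e\mid K].$$
When $C_e=0$, changing $A_e$ does not change $K$. So $(1-C_e)\varphi(K)$ is independent of $A_e$ for every function $\varphi$, and $E_t[(A_e-p_e)(1-C_e)\mid K]=0$. We may therefore replace $A_e-p_e$ by $K_e-p_eC_e$. Integrating over $t$ and averaging over $K\sim\bar P_1$, we obtain
$$\mathrm{KL}(\bar P_1\|\bar P_0)=\int_0^1\sum_e\frac{\epsilon p\sigma_e}{p_e(1-p_e)}\big(E_1K_e-p_eE_{\mu_t}C_e\big)\,dt .$$
Substitute $E_1K_e=(p_e+(1-t)\epsilon p\sigma_e)E_1C_e$. The integrand becomes
$$(1-t)\sum_e\frac{\epsilon^2p^2E_1C_e}{p_e(1-p_e)}+\frac{E_1U_\sigma-E_{\mu_t}U_\sigma}{1-p}+O(n^2p^2\epsilon^2).$$
By Lemma 1, the first term is $(1-t)n\Lambda/2+o(n)$, and $E_1U_\sigma=o(n)$. The last term is $O(n\lambda\epsilon^2)=o(n)$.

It remains to bound $E_{\mu_t}U_\sigma$. By data processing,
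$$\mathrm{KL}(\mu_t\|P_t)=\mathrm{KL}(\bar P_1\|\bar P_t)\le\mathrm{KL}(P_1\|P_t)=O(nd\epsilon^2).$$
Applying DV to $\log(P_t/Q)$ gives
$$h:=\mathrm{KL}(\mu_t\|Q)\le2\,\mathrm{KL}(\mu_t\|P_t)+\log E_t[P_t/Q]=O(nd\epsilon^2).$$
Thus $\lambda h=O(n\epsilon^2\Delta)\prec n$. Since $\mu_t$ is tame, Lemma 2(a) gives $E_{\mu_t}U_\sigma=o(n)$, uniformly in $t$. Integrating over $t$ proves (b). ∎

### Tools for Lemmas 4–6

The following is Theorem 4.2 of Paulin et al. (2016), with the conditional expectation removed by Jensen's inequality.

**Proposition 1.** *Let $Z$ be a bounded Hermitian matrix that is a function of independent variables. Let $Z^{(e)}$ be obtained by replacing the variable indexed by $e$ with an independent copy. For every integer $k\ge1$,*
$$E\,\mathrm{tr}(Z-EZ)^{2k}\le(2k-1)^k\,E\,\mathrm{tr}\Big(\sum_e(Z-Z^{(e)})^2\Big)^k .$$

We use it for polynomially bounded $Z$ of dimension at most $2n$ and deterministic $b\ge n^{-C}$. Taking $k$ large shows that $\sum_e(Z-Z^{(e)})^2\prec b^2$ implies $Z-EZ\prec b$.

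In each argument below, the graphs involved and their resampled versions lie in one Erdős–Rényi graph $\Gamma$ with edge probability at most $4p$. For a pair $e=ij$, define the following objects.

- $S_e$ consists of $i$, $j$ and their common neighbors in $\Gamma$. If there is no common neighbor, $S_e$ is empty.
- $\Pi_e$ is the coordinate projection onto $S_e$.
- $T_e$ consists of the edges of the paths $i,l,j$ in $\Gamma$, together with all edges that share a triangle of $\Gamma$ with one of them.

For $B\subseteq\Gamma$, the matrix $\partial_eM(B)$ has entry $f(N_{ij})$ at $ij$. It has entry $B_{il}B_{jl}(f(N^j_{il}+1)-f(N^j_{il}))$ at $il$, the analogous entry at $jl$, and zeros elsewhere. So it has zero diagonal, is supported on $S_e\times S_e$, has norm at most $|S_e|^2$, and depends only on $B\cap T_e$.

**Lemma 7.** *Let $\omega_e=p+1(e\in\Gamma)$. Uniformly over vertices $j\ne l$ and pairs $g$,*
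$$|S_g|+|T_g|\prec1,\qquad \sum_{e:\,j\in S_e}\omega_e\prec\Delta,\qquad \sum_{e:\,j,l\in S_e}\omega_e\prec1,\qquad \sum_{e:\,g\in T_e}\omega_e\prec1 .$$
*Consequently, simultaneously for all matrices $B_e$ supported on $S_e\times S_e$,*
$$\Big\|\sum_e\omega_eB_e\Big\|\prec\Delta\max_e\|B_e\|. \tag{B.6}$$

*Proof.* By Chernoff's bound, $\Gamma$ has degrees $O_\prec(d)$ and codegrees $O_\prec(1)$. This gives the first bound. Conditioning on the neighborhood of a vertex shows that it lies in $O_\prec(\Delta)$ triangles.

There are $O_\prec(d^2)$ pairs $e$ with $j\in S_e$. Those in $\Gamma$ belong to a triangle at $j$. Since $pd^2=\Delta$, the second bound follows.

Suppose that $j,l\in S_e$ and $e\ne jl$. If neither $j$ nor $l$ is an endpoint of $e$, both endpoints are common neighbors of $j$ and $l$, which leaves $O_\prec(1)$ choices. Otherwise, say, $e=ij$ with $i$ adjacent to $l$. There are $O_\prec(d)$ such pairs, of which $O_\prec(1)$ lie in $\Gamma$. Since $pd\prec1$, the third bound follows.

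If $g\in T_e$, then $S_e$ contains both ends of $g$, or both ends of one of the $O_\prec(1)$ edges sharing a triangle with $g$. So the third bound implies the fourth.

Finally, (B.6) follows from $|x^*B_ey|\le\|B_e\|\|\Pi_ex\|\|\Pi_ey\|$, Cauchy–Schwarz and the second bound. ∎

### Proof of Lemma 4

(a) Resampling $A_e$ changes $M^0$ by $0$ or $\pm\partial_eM$, and a change requires $e\in\Gamma$. By (B.6) and Proposition 1, $M^0-EM^0\prec\Delta^{1/2}$. Taking the trace of $E(M^0-EM^0)^2$ gives
$$n(n-1)\mathrm{Var}(M^0_{12})=(n-1)v+O_\prec(\Delta).$$
Lemma 1(a) gives $\mathrm{Var}(M^0_{12})\sim pf_2$, and (a) follows.

(b) Generate both graphs by thresholding the same uniform variables $\xi_e$. Let $\xi_e^*$ be independent copies, and let $\Gamma=\{e:\min(\xi_e,\xi^*_e)\le2p\}$. Mark $e$ if $\xi_e$ or $\xi_e^*$ lies within $\epsilon p$ of $p$. Given $\Gamma$, its edges are marked independently, each with probability at most $2\epsilon$.

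Let $Z=M^\sigma-M^0$. The matrix $Z-Z^{(e)}$ is supported on $S_e\times S_e$ and has norm $O_\prec(1)$. It vanishes unless $e\in\Gamma$ and $T_e\cup\{e\}$ contains a marked edge.

Fix a vertex $j$. The union of the sets $T_e\cup\{e\}$, over $e\in\Gamma$ with $j\in S_e$, is determined by $\Gamma$ and has size $O_\prec(\Delta)$. It therefore contains $O_\prec(\epsilon\Delta+1)$ marked edges. By Lemma 7, each of them belongs to $O_\prec(1)$ of these sets. Hence
$$\sum_e(Z-Z^{(e)})^2\prec\epsilon\Delta+1\prec\Delta^{1/2},$$
and Proposition 1 gives $Z-EZ\prec\Delta^{1/4}$. Finally, Lemma 1(a) gives $EM^\sigma_e=pf_1(1+\epsilon\sigma_e)+O_\prec(1/n)$. So $EM^\sigma=df_1(uu^T+\epsilon ww^T)+O_\prec(1)$. ∎

### Proof of Lemma 5

*Step 1: a covariance operator.* Let $A,A''\sim Q$ be independent. Put $Y_e=\partial_eM(A)$. Let $Y'_e$ be $\partial_eM$ evaluated at the graph that agrees with $A$ before $e$ and with $A''$ after $e$. Neither matrix depends on $A_e$. For any matrix function $J$ of $A$, identity (A.1) reads
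$$E[XJ]=\frac{p(1-p)}{\sqrt v}\sum_eE[Y_e'\,\partial_eJ]. \tag{B.7}$$
Define $\mathcal S(B)=v^{-1}p(1-p)\sum_eY'_eBY_e$. Taking $J=X$ shows that $E\mathcal S(I)=\Sigma$. We claim that, simultaneously for all $B$,
$$\|\mathcal S(B)\|\prec\|B\|_{\max},\qquad \|\mathcal S(I)-\Sigma\|\prec\Delta^{-1/2}. \tag{B.8}$$
The first bound follows from (B.6). It also holds if $Y'_e$ is replaced by $Y_e$, or $Y_e$ by $Y'_e$.

For the second, let $Z_g$ be the change in $\mathcal S(I)$ when $(A_g,A''_g)$ is resampled. Only terms with $g\in T_e$ change. By Cauchy–Schwarz and Lemma 7, simultaneously for all unit vectors $x$,
$$\sum_g\|Z_gx\|^2\prec v^{-2}\sum_g\Big(\sum_{e:\,g\in T_e}p\Big)\Big(\sum_{e:\,g\in T_e}p\|\Pi_ex\|^2\Big)\prec v^{-2}\sum_ep\|\Pi_ex\|^2\prec\Delta^{-1}.$$
The same holds for $Z_g^T$. Applying Proposition 1 to the Hermitian dilation of $\mathcal S(I)$ proves the claim.

*Step 2: concentration of the resolvent.* We treat two cases together. Let $\Pi$ be $I-uu^T$ or $I$. In Steps 2 and 3, $G$ denotes the resolvent of the compression of $X$ to the range of $\Pi$, extended by zero. If $X$ changes to $X+W$, the new resolvent $\tilde G$ satisfies
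$$\tilde G-G=GWG+GW\tilde GWG. \tag{B.9}$$

Fix real unit vectors $x,y$, and put $a=Gx$ and $b=Gy$. Their norms are at most $1/\eta$. Resampling $A_e$ changes $X$ by $W_e\in\{0,\pm Y_e/\sqrt v\}$, and $W_e=0$ unless $e\in\Gamma$. Since $W_e$ has zero diagonal, Lemma 7 gives
$$\sum_e|a^TW_eb|^2\prec v^{-1}\sum_{e\in\Gamma}\ \sum_{j\ne l\in S_e}|a_j|^2|b_l|^2\prec\Delta^{-1}\eta^{-4},$$
$$\sum_e\eta^{-2}\|W_ea\|^2\|W_eb\|^2\prec v^{-2}\eta^{-4}\sum_{e\in\Gamma}\|\Pi_ea\|^2\prec\Delta^{-1}\eta^{-6}.$$
By (B.9) and Proposition 1, applied to real and imaginary parts,
$$x^T(G-EG)y\prec\Delta^{-1/2}\eta^{-3}. \tag{B.10}$$
By symmetry, $EG=g_0(I-uu^T)+g_1uu^T$, with $|g_0|,|g_1|\le1/\eta$. Hence $\|G-g_0I\|_{\max}\prec\Delta^{-1/2}\eta^{-3}$.

*Step 3: the self-consistent equation.* Apply (B.7) with $J=G$, and expand $\partial_eG$ by (B.9). The first-order terms give $E[\mathcal S(G)G]$. The remainder is the expectation of
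$$v^{-3/2}p(1-p)\Big(\sum_e\pm Y'_eGY_e\tilde G_eY_e\Big)G,$$
where $\tilde G_e$ is the resolvent after flipping $A_e$. By (B.6), this is $O_\prec(\Delta^{-1/2}\eta^{-3})$. By (B.8), $\mathcal S(G)=g_0\Sigma+O_\prec(\Delta^{-1/2}\eta^{-3})$. Since $zG-\Pi=\Pi XG$, we obtain
$$zEG-\Pi=g_0\,\Pi\Sigma\,EG+O_\prec(\Delta^{-1/2}\eta^{-4}).$$

On $u^\perp$ this says that $(g_0-m)(g_0-1/m)\prec\Delta^{-1/2}\eta^{-4}$. We have $\mathrm{Im}\,g_0\le0$ and $\mathrm{Im}(1/m)=\mathrm{Im}(z-m)\ge\eta$. Hence $g_0-m\prec\Delta^{-1/2}\eta^{-5}$, which with (B.10) proves (a).

For $\Pi=I$ and fixed $z$, the same equation on $u$ says that $(z-\alpha g_0)g_1=1+o(1)$. Since $|z-\alpha m|\ge\eta$, this and (B.10) prove (b).

*Step 4: part (c).* Take $\eta=\Delta^{-1/12}$. Convolution with the Cauchy density of scale $\eta$ changes $\varphi$ uniformly by $O(\eta\log(1/\eta))$. For the smoothed function, the $(j,l)$ entry of the matrix in (c) has absolute value at most
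$$\frac1\pi\int\big|\mathrm{Im}\,(G_{jl}-m\delta_{jl})(x+i\eta)\big|\,dx,$$
which does not depend on $\varphi$. Fix $c>0$. The range $|x|\le n^c$ contributes $O_\prec(n^c\Delta^{-1/12})$, by (a) on a polynomially fine grid. When $\|H\|\le n^c/2$, the integrand is $O(\eta/x^2)$ outside this range. Since $c$ is arbitrary, (c) follows. ∎

### Proof of Lemma 6

We bound the largest eigenvalue of $H$. The same proof applies to $-H$. Put
$$\beta=\log^2n,\qquad \Phi=\beta^{-1}\log\mathrm{tr}\,e^{\beta H},\qquad \rho=e^{\beta(H-\Phi)} .$$
The largest eigenvalue is at most $\Phi$. The matrix $\rho$ is positive semidefinite with trace one. Its entropy is at most $\log n$, so $\mathrm{tr}(X\rho)\ge\Phi-1/\log n$.

Fix $\zeta>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,2+\zeta]$, and equal to 1 on $[2+2\zeta,\infty)$. It suffices to prove that
$$E[\chi(\Phi)\,\mathrm{tr}(X\rho)]\le2E\chi(\Phi)+o(1). \tag{B.11}$$
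Indeed, the left side is at least $(2+\zeta-1/\log n)E\chi(\Phi)$, so (B.11) forces $E\chi(\Phi)\to0$.

*Step 1: expansion.* For a pair $e$, define $\Phi_t$ and $\rho_t$ from $X+tY_e$. Put $\psi_e(t)=\chi(\Phi_t)\,\mathrm{tr}(Y'_e\rho_t)$. Flipping $A_e$ corresponds to $t=\pm v^{-1/2}$. By (B.7) and Taylor's theorem, the left side of (B.11) equals
$$\frac{p(1-p)}v\sum_eE\psi_e'(0)+O\Big(pv^{-3/2}\sum_eE\sup_{|t|\le v^{-1/2}}|\psi_e''(t)|\Big). \tag{B.12}$$
Duhamel's formula gives
$$\Phi_t'=\mathrm{tr}(Y_e\rho_t),\qquad \rho_t'=\beta\int_0^1\rho_t^rY_e\rho_t^{1-r}dr-\beta\rho_t\,\mathrm{tr}(Y_e\rho_t).$$

Suppose that $B_1,\dots,B_k$ are supported on $S_e\times S_e$, and that $r_1,\dots,r_k>0$ sum to one. Hölder's inequality for Schatten norms gives
$$|\mathrm{tr}(B_1\rho_t^{r_1}\cdots B_k\rho_t^{r_k})|\le\prod_i\|B_i\|\,\|\Pi_e\rho_t^{r_i}\Pi_e\|_{1/r_i}\le\mathrm{tr}(\Pi_e\rho_t)\prod_i\|B_i\|. \tag{B.13}$$
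The last step applies Jensen's inequality $(x^T\rho_t^rx)^{1/r}\le x^T\rho_tx$ to an eigenbasis of $\Pi_e\rho_t^r\Pi_e$ in the range of $\Pi_e$.

By a second use of Duhamel's formula, $\psi_e''$ is a sum of boundedly many products of averages of such traces, with coefficients $O(\beta^2)$. Thus $\psi_e''(t)\prec\mathrm{tr}(\Pi_e\rho_t)$. Inequality (B.13) also gives
$$\Big|\frac d{dt}\mathrm{tr}(\Pi_e\rho_t)\Big|\le2\beta\|Y_e\|\,\mathrm{tr}(\Pi_e\rho_t).$$
Since $\beta\|Y_e\|v^{-1/2}\prec\Delta^{-1/2}$, Gronwall's inequality gives $\mathrm{tr}(\Pi_e\rho_t)\prec\mathrm{tr}(\Pi_e\rho)$ throughout $|t|\le v^{-1/2}$. By (B.6), the remainder in (B.12) is $O_\prec(\Delta^{-1/2})$.

The main term in (B.12) is the expectation of
$$\beta\chi(\Phi)\int_0^1k(r)\,dr+\big(\chi'(\Phi)-\beta\chi(\Phi)\big)\frac{p(1-p)}v\sum_e\mathrm{tr}(Y'_e\rho)\,\mathrm{tr}(Y_e\rho), \tag{B.14}$$
where $k(r)=\mathrm{tr}(\mathcal S(\rho^r)\rho^{1-r})=k(1-r)$. This expression vanishes unless $\Phi\ge2+\zeta$, which we now assume.

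*Step 2: $r$ near the endpoints.* We have $\rho^r=\varphi(H)$ for the $\beta$-Lipschitz function $\varphi(x)=\min\{1,e^{r\beta(x-\Phi)}\}$. Lemma 5(c) is uniform in $\varphi$. So, simultaneously for $0<r<1$,
$$\|\rho^r-b(r)I\|_{\max}\prec n^{-\delta/4},\qquad b(r):=\int e^{r\beta(x-\Phi)}d\nu_{sc}(x)\le e^{-r\beta\zeta}.$$
Also $\Sigma\rho^{1-r}=\rho^{1-r}$ because $\rho u=0$, and $\mathrm{tr}\,\rho^{1-r}\le n^r$ by Hölder's inequality.

Put $r_0=\delta/8$. For $r\le r_0$, (B.8) gives $k(r)\le b(r)n^r+O_\prec(n^{-\delta/8})$. For large $n$,
$$\beta\int_0^{r_0}b(r)n^r\,dr\le\int\frac{d\nu_{sc}(x)}{\Phi-1/\log n-x}\le\int\frac{d\nu_{sc}(x)}{2-x}=1 .$$
The intervals $[0,r_0]$ and $[1-r_0,1]$ therefore contribute at most $2\chi(\Phi)+O_\prec(n^{-\delta/8})$ to (B.14).

*Step 3: the remaining terms.* Let $\rho_a$ be the eigenvalues of $\rho$. Writing $Y_e$ and $Y'_e$ in its eigenbasis, define
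$$k^*(r)=\frac pv\sum_e\sum_{a,b}\big[(Y_e)_{ab}^2+(Y'_e)_{ab}^2\big]\rho_a^r\rho_b^{1-r}.$$
Then $|k|\le k^*$, and $k^*$ is convex and symmetric about $1/2$. So $|k(r)|\le k^*(r_0)$ on $[r_0,1-r_0]$.

For symmetric $Y$ we have $(\mathrm{tr}\,Y\rho)^2\le\sum_aY_{aa}^2\rho_a$. Hence the second term of (B.14) is $O(\beta k^*(r_0))$.

Finally, the two variants of the first bound in (B.8) give
$$k^*(r_0)\prec\|\rho^{r_0}\|_{\max}\,\mathrm{tr}\,\rho^{1-r_0}\prec\big(e^{-r_0\zeta\log^2n}+n^{-\delta/4}\big)n^{r_0}\prec n^{-\delta/8}.$$
So (B.14) is at most $2\chi(\Phi)+O_\prec(n^{-\delta/8})$. Taking expectations proves (B.11). ∎

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

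Benson, A. R., Gleich, D. F. and Leskovec, J. (2016). Higher-order organization of complex networks. *Science* 353.

Bresler, G., Guo, C. and Polyanskiy, Y. (2024). Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.

Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.

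Fernandez V, M., Stephan, L. and Zhu, Y. (2026). Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

Gaudio, J. and Joshi, N. (2023). Community detection in the hypergraph SBM: exact recovery given the similarity matrix. *COLT*.

Gu, Y. and Polyanskiy, Y. (2023). Weak recovery threshold for the hypergraph stochastic block model. *COLT*.

Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

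Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Paul, S., Milenkovic, O. and Chen, Y. (2018). Higher-order spectral clustering under superimposed stochastic block models. arXiv:1812.06515. Journal version: *J. Mach. Learn. Res.* 24(320), 2023.

Paulin, D., Mackey, L. and Tropp, J. A. (2016). Efron–Stein inequalities for random matrices. *Ann. Probab.* 44.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Stephan, L. and Zhu, Y. (2022). Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.

Tsourakakis, C. E., Pachocki, J. and Mitzenmacher, M. (2017). Scalable motif-aware graph clustering. *WWW*.

van der Poel, S., Mao, C. and McKenna, B. (2026). Spectral recovery of a planted triangle-dense subgraph. arXiv:2606.17604.
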